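# Dimension Reduction for Density-Based Clustering: One, Two, and Three Values of MinPts

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data is routinely mapped to a few dimensions before DBSCAN or HDBSCAN is run on it, although particular maps such as PCA can destroy the clusters. We ask whether *any* map can preserve them, and find that the answer depends on how many values of MinPts it must serve. For one value, every finite metric space maps to the real line so that, at every radius, all clusters with at least MinPts points are reproduced exactly. This gives a 2-approximation of the entire hierarchy, and the factor 2 is optimal. For two values, a constant approximation remains possible for every $n$-point metric, but it takes $\Theta(\log n)$ dimensions. The lower bound holds for Euclidean inputs, even if the parameters are retuned and a small constant fraction of the points is misclassified. For three values, some metrics force an approximation factor of $\Omega(\log n)$ in every dimension. Thus two values make the Johnson–Lindenstrauss dimension necessary, and three make Bourgain's distortion necessary.

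## 1 Introduction

We study *dimension reduction for density-based clustering*. The standard density-based method, DBSCAN (Ester et al., 1996), takes a radius $\varepsilon$ and a threshold $m$, called MinPts. It keeps the points that have $m$ points within distance $\varepsilon$, and links those kept points that are within $\varepsilon$ of each other. HDBSCAN (Campello et al., 2013) fixes $m$ and returns the clusterings for all radii. Since the right $m$ is seldom known, analysts often compare several values (Neto et al., 2017; Rolle & Scoccola, 2024).

Both methods are often applied to a low-dimensional image of the data (Herrmann et al., 2024). The recent paper *Provably Fast Density-Based Clustering in High Dimensions*, which we call PFDC, cautions against this. It exhibits two clusters that DBSCAN finds in the original space but misses, at every radius, after a 12-dimensional PCA. It also observes that nonlinear alternatives such as UMAP come with few guarantees.

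Such an example does not tell us whether to blame the method or the dimension. Lower bounds for preserving distances do not tell us either, since a map can scramble almost all distances and still keep the clusters. This leads to our question:

*How many dimensions does the best possible map need in order to preserve approximate* DBSCAN*?*

We use the approximation notion of Gan & Tao (2017), normalized as in PFDC. A map is *$c$-faithful* for $m$ if, at every radius, exact DBSCAN on the image is a $c$-approximate DBSCAN clustering of the input. The map may be nonlinear and may depend on the whole dataset.

**Our Contributions.** We show that there are three regimes. With a single value of MinPts, one dimension is enough.

**Theorem 1.1** (informal; see Theorems 3.1 and 3.3). *For every metric dataset and every $m$, some map to the line reproduces exactly all clusters of at least $m$ points, at all radii. This map is 2-faithful, and no smaller factor can be guaranteed in any fixed dimension.*

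HDBSCAN discards clusters below a minimum size, which is usually set to $m$. With that setting, its output on the line is identical to its output on the original data.

A second value changes the required dimension, but a constant factor is still attainable.

**Theorem 1.2** (informal; see Theorems 3.2 and 3.4). *For any two values of* MinPts *and any $c$ above an absolute constant, every $n$-point metric has a $c$-faithful map into $O(1+\log n/\log c)$ dimensions. This dimension is optimal, even for Euclidean inputs.*

The lower bound needs only two flat clusterings. It allows arbitrary DBSCAN parameters in the image, and it tolerates constant *misalignment*, the error measure of PFDC. It is therefore a counterpart of the PCA example that applies to every method. With a third value, adding dimensions no longer helps.

**Theorem 1.3** (informal; see Theorem 3.5). *For three or more values of* MinPts, *the best factor that Euclidean maps achieve on all $n$-point metrics is $\Theta(\log n)$.*

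Our maps are built from the cluster hierarchies, so they do not accelerate clustering. They determine what a low-dimensional image can represent.

**Related Work.** The closest positive results concern single linkage, which is essentially the case $m=2$. Shieh et al. (2011) and Doraiswamy et al. (2021) preserve its dendrogram in low dimension. The latter do so on the line by concatenating clusters with prescribed gaps, a step that we reuse. The new difficulty for larger $m$ is to give every point a prescribed core radius as well. OPTICS (Ankerst et al., 1999) also arranges a hierarchy along a line, but stores it in heights attached to the points. We describe hierarchies by their merge heights, following Eldridge et al. (2015) and Beer et al. (2023).

Other dimension reductions preserve local distances (Abraham et al., 2009; Bartal et al., 2011) or the cost of a minimum spanning tree (Narayanan et al., 2021). The closest negative result is due to Snoeck et al. (2025), who use packing arguments to show that preserving a neighborhood graph typically takes $\Omega(\log n)$ dimensions. A faithful map may change who is whose neighbor, and Theorem 1.1 shows that this freedom can remove their barrier entirely. Our lower bounds use expanders in the manner of Linial et al. (1995). The new step is to encode the expander in the overlaps between two clusterings.

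**Organization of the Paper.** Section 2 gives definitions and the known results that we use. Section 3 states our theorems and describes the constructions. All proofs are in Appendix A.

## 2 Preliminaries

Let $(P,\mathsf d)$ be an $n$-point metric space, and let $B(p,\varepsilon)$ denote a closed ball in $P$. Values of MinPts are integers $2\le m\le n$.

### 2.1 Preliminaries on DBSCAN

**Definition 2.1** (DBSCAN). A point $p$ is *core* for $(\varepsilon,m)$ if $|B(p,\varepsilon)|\ge m$. Join two core points when their distance is at most $\varepsilon$. The connected components are the *$(\varepsilon,m)$-clusters*, and the remaining points are *noise*. We denote this clustering by $\mathcal A_{\varepsilon,m}$.

As in PFDC, there are no border points. Write $\mathcal C\preceq\mathcal C'$ if each cluster of $\mathcal C$ lies in a cluster of $\mathcal C'$. A clustering $\mathcal C$ is *$c$-approximate for $(\varepsilon,m)$* if $\mathcal A_{\varepsilon/c,m}\preceq\mathcal C\preceq\mathcal A_{\varepsilon,m}$.

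**Definition 2.2** (Misalignment). Match the clusters of two clusterings one-to-one, padding with empty clusters, and match noise with noise. Their *misalignment* is the fraction of points whose labels disagree, minimized over matchings.

### 2.2 Preliminaries on HDBSCAN

The *core radius* $r_m(p)$ is the least $\varepsilon$ for which $p$ is core. It is a 1-Lipschitz function of $p$. The *mutual reachability* is
$$\lambda_m(p,q)=\max\{\mathsf d(p,q),r_m(p),r_m(q)\}.$$
Let $u_m(p,q)$ be the least $\varepsilon$ for which $p$ and $q$ share an $(\varepsilon,m)$-cluster. In particular, $u_m(p,p)=r_m(p)$. The function $u_m$ encodes the HDBSCAN hierarchy.

**Definition 2.3** (Merge function). A *merge function* is a symmetric $\mu:P\times P\to[0,\infty)$ with $\mu(p,q)\le\max\{\mu(p,x),\mu(x,q)\}$ for all $p,q,x$. Its *clusters at level $\varepsilon$* are the classes of the relation $\mu\le\varepsilon$ on $\{p:\mu(p,p)\le\varepsilon\}$. Its *condensation* $\mu^{[m]}$ is the merge function that keeps, at each level, only the clusters with at least $m$ points.

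The value $u_m(p,q)$ is the minimum, over paths from $p$ to $q$, of the largest value of $\lambda_m$ along the path. This gives the following fact.

**Fact 2.1.** *The function $u_m$ is the largest merge function that is pointwise at most $\lambda_m$.*

### 2.3 Preliminaries on Metric Embeddings

For a map $f$ from $P$ to a Euclidean space, a superscript $f$ means that an object is computed from the distances $\|f(p)-f(q)\|$. Points with the same image are counted separately.

**Definition 2.4** (Faithful map). The map $f$ is *$c$-faithful for a set $M$* if $\mathcal A^f_{\varepsilon,m}$ is $c$-approximate for $(\varepsilon,m)$ whenever $\varepsilon>0$ and $m\in M$. Equivalently, $u_m\le u_m^f\le c\,u_m$ for all $m\in M$.

Factors multiply under composition. An embedding of distortion $c$, scaled to be noncontracting, is $c$-faithful for all $m$.

**Fact 2.2.**

1. *Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$* (Bourgain, 1985).
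2. *For $c\ge2$, every $n$-point Euclidean set embeds with distortion $c$ in $O(1+\log n/\log c)$ dimensions* (Johnson & Lindenstrauss, 1984; Matoušek, 1990).
3. *Every finite ultrametric embeds isometrically in Euclidean space* (Timan & Vestfrid, 1983).
4. *For $s>0$, there is a map $\Phi:\mathbb R^k\to\ell_2$ with $\|\Phi(x)-\Phi(y)\|^2=1-e^{-\|x-y\|^2/s^2}$* (Schoenberg, 1938).

**Fact 2.3** (Expanders; see Hoory et al., 2006). *There are a constant $\kappa\ge1$ and arbitrarily large connected simple 3-regular graphs $(V,E)$ such that all vectors $(y_v)_{v\in V}$ in $\ell_2$ satisfy*
$$\mathbb E_{v,v'\in V}\|y_v-y_{v'}\|^2\le\kappa\cdot\mathbb E_{vv'\in E}\|y_v-y_{v'}\|^2.$$

## 3 Faithful Maps for DBSCAN and HDBSCAN

We first state our two upper bounds.

**Theorem 3.1.** *For every $P$ and $m$, there is a map $f:P\to\mathbb R$ with the following properties.*

1. *For every $\varepsilon$, the $(\varepsilon,m)$-clusters of the image are exactly the $(\varepsilon,m)$-clusters of $P$ with at least $m$ points.*
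2. *The map $f$ is 2-faithful for $\{m\}$.*
3. *For every integer $R\ge1$, the map $6Rf$ is $36R^2$-faithful for all values of* MinPts *in $[m,Rm]$.*

*Given the core radii and a minimum spanning tree for $\lambda_m$, the map can be computed in $O(n\log n)$ time.*

**Theorem 3.2.** *There is an absolute constant $c_0$ such that, for all $P$, $m_1$, $m_2$ and $c\ge c_0$, some map $P\to\mathbb R^k$ with $k=O(1+\log n/\log c)$ is $c$-faithful for $\{m_1,m_2\}$.*

We have not optimized $c_0$. The next two subsections describe the maps, and Appendices A.1 and A.2 analyze them.

### 3.1 The LINE-EMBED Algorithm

LINE-EMBED realizes any positive merge function $\mu$ whose clusters all have at least $m$ points. Write $r(p)=\mu(p,p)$, and call $\lfloor\log_2r(p)\rfloor$ the *band* of $p$.

**Algorithm overview.** There are two phases.

1. **Ordering.** We list the points so that every cluster is an interval. Points in even bands join their cluster on the right, and points in odd bands join on the left.
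2. **Placement.** We place the points in blocks of fewer than $m$. Each block reaches back to an earlier point, its *anchor*, which completes a count of $m$ at exactly the prescribed radii.

The danger is that a new block lowers the core radii of earlier points. Alternating sides prevents this. On one side, radii in the same band differ by a factor less than 2, so they can share a block. Radii in different bands differ by a factor more than 2, so the later points are out of reach.

**Algorithm 1** LINE-EMBED$(\mu,m)$

1. For each cluster $C$ of $\mu$, in order of the level $\varepsilon$ at which it first appears:
   - If $C$ contains no earlier cluster, start its list with $m-1$ of its points, called a *seed*.
   - Otherwise, concatenate the lists of the maximal earlier clusters in $C$. Put a *junction* labeled $\varepsilon$ between consecutive lists.
   - Append each remaining point of $C$ at the right end if its band is even, and at the left end if its band is odd.
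2. Cut the final list at the junctions. Each *piece* consists of a left *arm*, a seed, and a right arm. An arm may be empty.
3. For each piece:
   - Put the seed at position 0.
   - Split each band of the right arm into consecutive *blocks*. The innermost block of the band has between 1 and $m-1$ points, and the others have $m-1$.
   - Process the blocks $D$ from the seed outward. Let $a(D)$ be the position of the point $m-|D|$ places before the first point of $D$. Put each $p\in D$ at $a(D)+r(p)$.
   - Place the left arm by the mirror image of this rule.
4. Translate the pieces so that the gap at each junction equals its label.

**Remark 3.1.** An approximate hierarchy suffices as input. If $u_m\le\mu\le c\,u_m$, then Lemma A.2 gives $u_m\le\mu^{[m]}\le2c\,u_m$, so LINE-EMBED$(\mu^{[m]},m)$ is $2c$-faithful. It can therefore be run on the output of the subquadratic LSH-HDBSCAN algorithm of PFDC.

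### 3.2 An Embedding for Two Values

Let $m_1<m_2$. Concatenating two separate maps can fail, because the map for $m_2$ may tear apart the clusters for $m_1$. We instead build a spanning tree that captures both density and connectivity for $m_1$, and use only coordinates that are Lipschitz on this tree. The map has three parts:

1. An isometric copy of $u_{m_1}$ keeps points as far apart as $m_1$ requires.
2. Bump functions around the $m_2$-clusters keep those clusters apart. Nearby points differ on essentially one scale, so the Lipschitz constant does not grow with the number of scales.
3. Bump functions along paths of the tree prevent the $m_2$-core radii from shrinking.

### 3.3 Matching Lower Bounds

The factor 2 in Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Let $1\le c<2$.*

1. *Some planar dataset has no map to $\mathbb R$ that is $c$-faithful for $\{5\}$.*
2. *For each $m\ge4$, some metric has no map to $\mathbb R^k$ that is $c$-faithful for $\{m\}$ unless $k\ge\log_3(m-2)$.*

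Our other lower bounds lay points along the edges of an expander, with dense clumps near the vertices. For a small MinPts the clusters are the edges, and for a larger one they are the vertices. Either family can be rearranged freely by itself. Keeping both connected forces the image to contain the expander with short edges.

**Theorem 3.4.** *There is an absolute constant $\eta>0$ such that, for every integer $c\ge1$, there are arbitrarily large Euclidean datasets $P$ with the following property. Let $(\varepsilon_1,m_1)=(c,2)$ and $(\varepsilon_2,m_2)=(4c^2,90c^2)$, and let $f:P\to\mathbb R^k$. Suppose that for each $i\in\{1,2\}$, some* DBSCAN *clustering of the image, with arbitrary parameters, has misalignment at most $\eta$ with a clustering that is $c$-approximate for $(\varepsilon_i,m_i)$. Then*
$$k=\Omega(\log n/\log(2c)).$$
*In particular, this holds if $f$ is $c$-faithful for $\{m_1,m_2\}$.*

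An expander with short edges must crowd into a small Euclidean ball. A third value of MinPts detects this crowding.

**Theorem 3.5.** *There are arbitrarily large metric spaces $P$, each with a set $M$ of three values, such that every Euclidean map that is $c$-faithful for $M$ has $c=\Omega(\log n)$.*

Bourgain's theorem matches this bound for all values simultaneously. The proofs are in Appendices A.3–A.5.

**Remark 3.2.** The two values in Theorem 3.4 must be far apart. By Theorems 3.1 and 3.4, the best worst-case factor in fixed dimension for values within a ratio $R$ lies between $\Omega(\sqrt R)$ and $O(R^2)$. We leave the exponent open.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

The first two lemmas use only the triangle inequality, so they also apply to images of $P$.

**Lemma A.1.** *Let $C$ be an $(\varepsilon,m)$-cluster, let $p\in C$, and let $R\ge1$ be an integer.*

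1. *All points within $\varepsilon$ of $C$ lie in one $(2\varepsilon,m)$-cluster.*
2. *If $C\not\subseteq B(p,3R\varepsilon)$, then at least $Rm$ points of $B(p,3R\varepsilon)$ are within $\varepsilon$ of $C$.*

*Proof.* If $q\in C$ and $\mathsf d(x,q)\le\varepsilon$, then $B(x,2\varepsilon)\supseteq B(q,\varepsilon)$. So at radius $2\varepsilon$, the point $x$ is core and is joined to $q$.

For the second claim, walk inside $C$, in steps of length at most $\varepsilon$, from $p$ to a point outside the ball. For each $0\le j<R$, the walk visits a point $p_j$ with $3j\varepsilon\le\mathsf d(p,p_j)<(3j+1)\varepsilon$. The balls $B(p_j,\varepsilon)$ are disjoint, lie in $B(p,3R\varepsilon)$, and have at least $m$ points each. $\square$

**Lemma A.2.** *If $m\le m'\le Rm$ for an integer $R$, then $\frac12u_m^{[m']}\le u_{m'}\le3R\,u_m^{[m']}$. In particular, $u_m\le u_m^{[m]}\le2u_m$.*

*Proof.* Suppose that $p$ and $q$ share an $(\varepsilon,m')$-cluster. Then they share an $(\varepsilon,m)$-cluster. By Lemma A.1(1), their $(2\varepsilon,m)$-cluster contains $B(p,\varepsilon)$, which has at least $m'$ points. This proves the first inequality.

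Now let $C$ be an $(\varepsilon,m)$-cluster with at least $m'$ points, and let $p\in C$. The ball $B(p,3R\varepsilon)$ either contains $C$ or, by Lemma A.1(2), has at least $Rm$ points. Hence every point of $C$ is core for $(3R\varepsilon,m')$, and $C$ lies in one cluster for these parameters. $\square$

**Lemma A.3.** *Let $\mu$ be a positive merge function whose clusters all have at least $m$ points. The output $f$ of Algorithm 1 satisfies $u^f_m=\mu$.*

*Proof.* A point enters a list at level $r(p)$. The ordering phase therefore has the following properties.

- **(O1)** In each piece, $r$ is constant on the seed and nondecreasing from the seed outward. Some arm begins with a point of the seed's radius, because the cluster that created the seed had at least $m$ points.
- **(O2)** The label of a junction is at least the value of $r$ on the two nearest seeds, one on each side, and on all points between them.
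- **(O3)** For consecutive points $p,q$, the value $\mu(p,q)$ is the label of the junction between them if there is one, and $\max\{r(p),r(q)\}$ otherwise.
- **(O4)** For distinct $p,q$, the value $\mu(p,q)$ is the maximum of $\mu$ over the consecutive pairs from $p$ to $q$. This holds because every cluster is an interval.

*Step 1: later blocks are out of reach.* Consider a right arm, with its seed at 0. We show by induction over blocks that, if $p$ is in a block $D$ and $q$ is in the seed or an earlier block, then
$$f(p)\ge f(q)+r(q).\tag{1}$$
Together with (O1), this also shows that positions are nondecreasing along the list.

The first block has its anchor in the seed, so (1) follows from (O1). Suppose that $D$ follows a block $D'$. By monotonicity, it suffices to take $q$ to be the last point of $D'$.

If $|D|=m-1$, then $a(D)=f(q)$, and (1) follows from $r(p)\ge r(q)$. Otherwise $D$ begins a band. All bands in this arm are even, so $r(p)>2r(q)$. The anchor of $D'$ is $m$ places before the first point of $D$, so $a(D)\ge a(D')$. Hence
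$$f(p)\ge a(D')+2r(q)=f(q)+r(q).$$

*Step 2: the core radii are correct.* Let $p\in D$ and $a=a(D)\ge0$. The closed ball of radius $r(p)$ about $f(p)$ is $[a,a+2r(p)]$. It contains the $m-|D|$ points preceding $D$. It also contains $D$, whose radii lie in one band. So it has at least $m$ points.

The open ball omits the anchor and everything before it. It omits later blocks by (1) and later pieces by (O2). So it has at most $m-1$ points, and $r^f_m(p)=r(p)$. Left arms are symmetric.

For a seed point $p$, the open ball of radius $r(p)$ contains only the seed, by (1) and (O2). The closed ball contains another point by (O1). Again $r^f_m(p)=r(p)$.

*Step 3: the merge heights are correct.* The predecessor of a point $p$ in a right-arm block $D$ has position at least $a(D)$, so it is within $r(p)$ of $p$. Left arms are symmetric. With Step 2, (O2) and (O3), this gives $\lambda^f_m=\mu$ on consecutive pairs. By (O4), $u^f_m\le\mu$.

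For the converse, Fact 2.1 reduces our task to showing $\lambda^f_m(p,q)\ge\mu(p,q)$ when $p$ precedes $q$. Take a consecutive pair attaining the maximum in (O4). If it spans a junction, then $|f(p)-f(q)|\ge\mu(p,q)$.

Otherwise, by symmetry, we may assume that the pair lies in the union of a seed and its right arm. Then $\mu(p,q)=r(y)$, where $y$ is the right member of the pair. If $q$ is in the same piece, then $r(q)\ge r(y)$ by (O1). If not, the next junction separates $p$ from $q$, and its gap is at least $r(y)$ by (O2). $\square$

*Proof of Theorem 3.1.* Apply Lemma A.3 to $\mu=u_m^{[m]}$. This gives the first claim, and Lemma A.2 gives the second.

For $m\le m'\le Rm$, we have $(u^f_m)^{[m']}=u_m^{[m']}$. Applying Lemma A.2 to both $P$ and its image gives
$$u_{m'}/(6R)\le u^f_{m'}\le6R\,u_{m'},$$
which is the third claim.

To compute $f$, sort the core radii and tree edges and sweep them with union–find. Treat a component as noise until it has $m$ points. With linked lists, the rest of Algorithm 1 takes linear time. $\square$

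### A.2 Proof of Theorem 3.2

Assume $m_1\le m_2$, and write $r_i,\lambda_i,u_i$ for the functions associated with $m_i$. We start with the tree, whose centers are selected greedily as in Mettu & Plaxton (2003).

**Lemma A.4.** *There is a spanning tree $T$ on $P$, with edge lengths $\lambda_1$ and path metric $t\ge\mathsf d$, such that:*

1. *every $p$ has at least $m_1$ points within $t$-distance $9r_1(p)$;*
2. *every edge on the path from $p$ to $q$ has length at most $3\lambda_1(p,q)$.*

*Proof.* Scan the points in nondecreasing order of $r_1$. Make $p$ a center unless an existing center is within $2r_1(p)$. Distinct centers then satisfy $\mathsf d(z,z')>2\max\{r_1(z),r_1(z')\}$.

Let $z(x)$ be a center nearest to $x$, and join each non-center $x$ to $z(x)$ by a *star edge*. We have $\mathsf d(x,z(x))\le2r_1(x)$, and hence $r_1(z(x))\le3r_1(x)$. So this edge has length at most $3r_1(x)$. Complete the stars to a tree by Kruskal's algorithm with weights $\lambda_1$.

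For a center $z$, the separation of centers implies that every other point of $B(z,r_1(z))$ is joined to $z$. These edges have length at most $2r_1(z)$. Taking $z=z(p)$ gives $m_1$ points within $t$-distance $3r_1(p)+6r_1(p)$ of $p$.

By Kruskal's rule, the non-star edges on the path from $p$ to $q$ have length at most $\lambda_1(p,q)$. Consider a star edge $\{x,z(x)\}$ on this path. It is the only star edge at $x$. Thus $x$ is $p$, $q$, or an endpoint of a non-star edge of the path. In every case $r_1(x)\le\lambda_1(p,q)$. $\square$

**Lemma A.5.** *There is a Euclidean map $g$, 3-Lipschitz for $\mathsf d$, such that $\|g(p)-g(q)\|\ge u_2(p,q)/8$ whenever $u_2(p,q)\ge2\max\{r_2(p),r_2(q)\}$.*

*Proof.* For each $s\in2^{\mathbb Z}$ with $s\le\operatorname{diam}P$ and each $(s,m_2)$-cluster $C$, take the coordinate
$$g_{s,C}(p)=\min\bigl\{s/4,\ \max\{0,\ s/2-\mathsf d(p,C)\}\bigr\}.$$
Clusters at scale $s$ are more than $s$ apart, so each point has at most one nonzero coordinate per scale. Put $\delta=\mathsf d(p,q)$. Scale $s$ then contributes at most $2\min\{s/4,\delta\}^2$ to $\|g(p)-g(q)\|^2$. The scales $s\le4\delta$ contribute at most $8\delta^2/3$ in total.

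Let $s>4\delta$. If $s\ge r_2(p)$, then $p$ lies in a cluster $C$ and $g_{s,C}(p)=g_{s,C}(q)=s/4$. If $s\le r_2(p)/2$, then every core point is at distance at least $s$ from $p$, because $r_2$ is 1-Lipschitz. All coordinates at this scale then vanish on $p$ and $q$. In both cases the contribution is zero.

At most one scale remains, and it contributes at most $2\delta^2$. The total is less than $9\delta^2$.

For the lower bound, take the scale with $u_2(p,q)/2\le s<u_2(p,q)$. Then $p$ and $q$ lie in different $(s,m_2)$-clusters, so some coordinate differs by $s/4$. $\square$

The next map is a smoothed form of the standard construction showing that trees have Yu's (2000) property A. As in measured descent (Krauthgamer et al., 2005), the local density sets the scale.

**Lemma A.6.** *There is a Euclidean map $h$, 5-Lipschitz for $t$, such that $\|h(p)\|=r_2(p)/3$, and $h(p)\perp h(q)$ whenever $\mathsf d(p,q)\ge r_2(p)$.*

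*Proof.* View the edges of $T$ as segments, and attach an infinite ray at one vertex. Call the result $\widehat T$, and equip it with length measure. Each $x\in\widehat T$ is the start of a unique unit-speed infinite ray $\gamma_x$.

For $a>0$, let $\psi_a(y)=\sqrt{2a}\sin(\pi y/a)$ on $[0,a]$, and let $\psi_a$ vanish elsewhere. In $L^2(\mathbb R)$,
$$\|\psi_a\|=a,\qquad\|\psi_a'\|=\pi,\qquad\|\partial_a\psi_a\|=\Bigl\|\frac{\psi_a}{2a}-\frac ya\psi_a'\Bigr\|\le\frac12+\pi.$$
Let $\Psi(x,a)\in L^2(\widehat T)$ equal $\psi_a(y)$ at $\gamma_x(y)$ and vanish off this ray. Set $h(p)=\Psi(p,r_2(p)/3)$. These vectors span a finite-dimensional space and have the required norms.

Moving $x$ a distance $\delta$ along $\gamma_x$ translates the bump, so it changes $\Psi(x,a)$ by at most $\pi\delta$. Move $p$ and $q$ to the point where their rays meet, and then change $a$. This gives
$$\|h(p)-h(q)\|\le\pi\,t(p,q)+\Bigl(\frac12+\pi\Bigr)\frac{|r_2(p)-r_2(q)|}3\le5\,t(p,q).$$

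The function $h(p)$ vanishes outside the open ball of radius $r_2(p)/3$ about $p$ in $\widehat T$. If $\mathsf d(p,q)\ge r_2(p)$, then $r_2(q)\le2\mathsf d(p,q)$. So $(r_2(p)+r_2(q))/3\le t(p,q)$, and the two balls are disjoint. $\square$

*Proof of Theorem 3.2.* On distinct points, $u_1$ is an ultrametric. Let $\iota$ embed it isometrically, and put $F=\iota\oplus g\oplus h$. We use Fact 2.1 throughout.

*Lower bound for $m_1$.* For $p\ne q$, we have $\|F(p)-F(q)\|\ge u_1(p,q)\ge r_1(p)$. Since $m_1\ge2$, it follows that $r_1^F\ge r_1$. So $\lambda_1^F\ge u_1$, and hence $u_1^F\ge u_1$.

*Upper bound for $m_1$.* Each edge of $T$ is stretched by a factor at most $\sqrt{1+9+25}<6$. By Lemma A.4(1), $r_1^F\le54r_1$. Thus $\lambda_1^F\le54\lambda_1$ on the edges of $T$. Lemma A.4(2) gives $u_1^F\le162\lambda_1$, and hence $u_1^F\le162u_1$.

*Lower bound for $m_2$.* Fewer than $m_2$ points $q$ have $\mathsf d(p,q)<r_2(p)$. All others satisfy $\|h(p)-h(q)\|\ge r_2(p)/3$, so $r_2^F\ge r_2/3$. If $u_2(p,q)<2\max\{r_2(p),r_2(q)\}$, this gives $\lambda_2^F(p,q)\ge u_2(p,q)/6$. Otherwise Lemma A.5 gives $\lambda_2^F(p,q)\ge u_2(p,q)/8$. Hence $u_2^F\ge u_2/8$.

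*Upper bound for $m_2$.* We have $u_1\le\lambda_1\le\lambda_2$ and $\|h(p)-h(q)\|\le\frac23\lambda_2(p,q)$. Therefore $\|F(p)-F(q)\|\le4\lambda_2(p,q)$. Every $q\in B(p,r_2(p))$ has $\lambda_2(p,q)\le2r_2(p)$, so $r_2^F\le8r_2$. Hence $u_2^F\le8u_2$.

Thus $8F$ is 1296-faithful for $\{m_1,m_2\}$. Take $c_0=2592$, and apply Fact 2.2(2) with distortion $c/1296$. $\square$

### A.3 Proof of Theorem 3.3

*Proof of part 1.* Take a regular $N$-gon of side 2, with $N\ge5$ so large that $\beta=2\cos(\pi/N)>c$. Put one point at each edge midpoint and, for now, two coincident points at each vertex.

For $m=5$, midpoints have core radius 1 and vertex points have core radius 2. Distinct midpoints $x,x'$ are at least $\beta$ apart, so $u_5(x,x')\ge\beta$.

Let $f$ be a $c$-faithful map to $\mathbb R$. Midpoints satisfy $r_5^f\le c<\beta\le\lambda_5^f(x,x')$, so their images are at least $\beta$ apart. In the image, each of the $N$ midpoints therefore has at least four vertex points within distance $c$. Each of the $2N$ vertex points is within $c$ of at most two midpoints. By counting, it is within $c$ of exactly two.

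Let $x$ be the leftmost midpoint. Its four vertex points are each within $c$ of another midpoint, so they lie in $[f(x)+\beta-c,\ f(x)+c]$. This interval is shorter than $c$. Counting $x$, each of them has five points within distance $c<2$, which contradicts $r_5^f\ge r_5$.

To obtain distinct points, apply this argument with a factor in $(c,2)$ and then separate the coincident points slightly. This changes $u_5$ by a factor arbitrarily close to 1. $\square$

*Proof of part 2.* Take the path metric of the complete bipartite graph with sides $|X|=m-2$ and $|Y|=m-1$. Core radii are 1 on $X$ and 2 on $Y$, so $u_m(x,x')=2$ for distinct $x,x'\in X$.

Under a $c$-faithful map, the points of $X$ have core radius at most $c<2$, so their images are pairwise at least 2 apart. Each must then have all of $Y$ within distance $c$. Hence $m-2$ disjoint open unit balls fit in a ball of radius 3 about the image of any point of $Y$. Comparing volumes gives $m-2\le3^k$. $\square$

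### A.4 Proof of Theorem 3.4

Fix an integer $c\ge1$, and set $\ell=30c^2$ and $w=3\ell$. Let $(V,E)$ be a graph from Fact 2.3 with $N$ vertices. We realize its edges as segments of length $\ell$ in one of two ways. In the *Euclidean* realization, the vertices form a regular simplex. In the *geodesic* realization, distances are measured along the segments.

In both realizations:

- Distinct vertices are at least $\ell$ apart.
- An edge is at least $\ell/2$ from every edge or vertex disjoint from it.
- Points at distances $a,b$ from a vertex, on different edges at that vertex, are between $\min\{a,b\}$ and $a+b$ apart. (Their Euclidean distance is $\sqrt{a^2+b^2-ab}$.)

On each edge $e$, place *chain points* at distances $c+1,c+2,\dots,\ell-c-1$ from one end. For each endpoint $v$ of $e$, add a *clump* $K_{v,e}$ of $w$ distinct points of $e$, at distances in $(c,c+1)$ from $v$. Let $S_e$ be the set of all points placed on $e$, and let $P=\bigcup_eS_e$. Then $|S_e|\le3w$ and $3wN\le n\le4.5wN$.

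**Lemma A.7.** *In both realizations:*

1. *For $1\le\varepsilon\le c$, the $(\varepsilon,2)$-clusters are the sets $S_e$.*
2. *For $4c\le\varepsilon\le8c^2$, the $(\varepsilon,w)$-clusters correspond bijectively to the vertices. The cluster of $v$ contains the three clumps at $v$ and has at most $4w$ points.*

*Proof.* Each $S_e$ is connected by steps of length at most 1, and points on different edges are more than $c$ apart. This proves the first claim.

For the second, clump points are core, and those at one vertex are within $2c+2\le\varepsilon$ of each other. A ball of radius $\varepsilon<\ell/2$ about a data point meets at most five edges. It therefore contains at most $5(16c^2+1)<w$ chain points.

So every core point is within $\varepsilon$ of a clump point. It belongs to the cluster of that clump, and lies within $c+1+\varepsilon\le10c^2$ of the clump's vertex. The balls of radius $10c^2$ about distinct vertices are at least $10c^2>\varepsilon$ apart. Each contains at most $3w+3\ell=4w$ points. $\square$

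*Proof of Theorem 3.4.* Use the Euclidean realization with $N\ge w$, and set $\eta=1/(1152\kappa)$.

By Lemma A.7, the first $c$-approximate clustering is $\{S_e\}$. The second has a distinct cluster $S_v$ for each $v$, which contains the clumps at $v$ and has at most $4w$ points. For $x\in V\cup E$, let $S'_x$ be the image cluster matched with $S_x$, possibly empty. Let $\sigma$ be the larger of the two radii used in the image.

*Step 1: most overlaps survive.* In each clustering, a misclassified point belongs to at most two of the sets $S_x\triangle S'_x$. Hence
$$\sum_{x\in V\cup E}|S_x\triangle S'_x|\le4\eta n\le18\eta wN.$$
Call $x$ *bad* if $|S_x\triangle S'_x|\ge w/2$. At most $36\eta N$ elements are bad. Call a vertex *sound* if neither it nor any of its edges is bad. At most $72\eta N\le N/16$ vertices are unsound, and at most a $144\eta$ fraction of the edges have an unsound endpoint.

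If $v$ is sound and $v\in e$, then $S'_v$ and $S'_e$ each contain more than half of $K_{v,e}$. So they intersect.

*Step 2: the image is concentrated.* If $x$ is not bad, then $S'_x$ has at most $5w$ points and is connected by steps of length at most $\sigma$. Its image thus has diameter at most $5w\sigma$. Choose $y_v\in f(S'_v)$ for sound $v$, and choose $y_v$ arbitrarily otherwise. Adjacent sound vertices satisfy $\|y_v-y_{v'}\|\le15w\sigma$.

Put $s=45\sqrt\kappa\,w\sigma$, and apply Fact 2.3 to the vectors $\Phi(y_v)$ from Fact 2.2(4). Since $1-e^{-z}\le\min\{1,z\}$,
$$\mathbb E_{v,v'\in V}\Bigl[1-e^{-\|y_v-y_{v'}\|^2/s^2}\Bigr]\le\kappa\Bigl(144\eta+\frac{(15w\sigma)^2}{s^2}\Bigr)=\frac18+\frac19<\frac14.$$
A pair more than $s$ apart contributes more than $1/2$. So at most half of the pairs are that far apart, and some $y_{v_0}$ has at least $N/2$ of the $y_v$ within distance $s$.

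*Step 3: packing.* At least $N/4$ of these vertices are sound, and together they touch at least $N/4$ edges. Thus each of the two image clusterings has at least $N/4$ clusters that meet the ball of radius $s+5w\sigma$ about $y_{v_0}$. In the clustering with radius $\sigma$, distinct clusters are more than $\sigma$ apart. Comparing volumes gives
$$\frac N4\le\Bigl(1+\frac{2(s+5w\sigma)}\sigma\Bigr)^k\le(101\sqrt\kappa\,w)^k.$$
Since $w=90c^2$ and $n\le4.5N^2$, we conclude that $k=\Omega(\log n/\log(2c))$. $\square$

### A.5 Proof of Theorem 3.5

*Proof.* Use the geodesic realization, with $N$ large and
$$c=\Bigl\lfloor\frac{\log_2N}{30\sqrt\kappa}\Bigr\rfloor,\qquad M=\{2,\ w,\ wN\}.$$
Then $n=\Theta(N\log^2N)$ and $c=\Theta(\log n)$. Suppose for contradiction that a Euclidean map $f$ is $c$-faithful for $M$.

*The first value keeps edges short.* By Lemma A.7(1), the $(c,2)$-clusters of the image are exactly the sets $S_e$. Hence $\operatorname{diam}f(S_e)\le3wc$.

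*The second value keeps vertices small.* By Lemma A.7(2), the clumps at $v$ lie in one $(4c^2,w)$-cluster $C_v$ of the image. Every $(8c^2,w)$-cluster of the image lies in such a cluster of $P$, so it has at most $4w$ points. By Lemma A.1(1), at most $4w$ image points are within $4c^2$ of $f(C_v)$. Lemma A.1(2) with $R=5$ now gives $\operatorname{diam}f(C_v)\le60c^2\le wc$.

*The third value detects the concentration.* Choose a clump point $p_v$ at each vertex. Adjacent vertices satisfy $\|f(p_v)-f(p_{v'})\|\le5wc$. By Fact 2.3, some $v_0$ has
$$\mathbb E_v\|f(p_v)-f(p_{v_0})\|^2\le25\kappa w^2c^2.$$
By Markov's inequality, at least half of the $f(p_v)$ are within $8\sqrt\kappa\,wc$ of $f(p_{v_0})$. The clumps at these vertices contain at least $1.5wN$ points, all mapped within $9\sqrt\kappa\,wc$ of $f(p_{v_0})$. Faithfulness gives
$$r_{wN}(p_{v_0})\le r^f_{wN}(p_{v_0})\le9\sqrt\kappa\,wc\le j\ell,\qquad\text{where }j=\lceil27\sqrt\kappa\,c\rceil.$$

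In the geodesic realization, a ball of radius $j\ell$ about a data point meets fewer than $2^{j+2}$ edges. So $wN\le3w\cdot2^{j+2}$, which implies
$$\log_2N\le27\sqrt\kappa\,c+5\le0.9\log_2N+5.$$
This is false for large $N$. $\square$
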